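# Asymptotically Optimal Sensor Placements in Gaussian Processes: Algorithms and Sharp Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to place $k$ sensors in a Gaussian process is to maximize the mutual information between the selected and the unselected locations. For a continuous kernel and a sufficiently fine discretization, Krause, Singh and Guestrin (2008) showed that the greedy algorithm achieves $(1-1/e)(\mathrm{OPT}-k\varepsilon)$. We give a deterministic polynomial-time algorithm whose approximation ratio on such discretizations tends to one as OPT grows. For Hölder continuous kernels we also remove the assumption on the discretization and bound the remaining loss. For example, with a Lipschitz kernel in the plane, the algorithm achieves $\mathrm{OPT}-O(1+\mathrm{OPT}^{1/4})$ for every set of locations and every $k$, even where mutual information is far from monotonic. Improving the exponent $1/4$ is NP-hard. We obtain matching exponents in higher dimensions as well. A bounded loss is achievable when the ratio of dimension to smoothness is below the golden ratio, and is NP-hard to achieve above it.

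**Keywords:** Gaussian processes, experimental design, mutual information, pivotal sampling, hardness of approximation

## 1. Introduction

To monitor a quantity such as temperature or rainfall with a limited number of sensors, one must decide where to measure. If the quantity is modeled as a Gaussian process (GP), a natural criterion is the *mutual information* between the instrumented locations and all the others (Caselton and Zidek, 1984).

Krause et al. (2008) proved that maximizing this criterion is NP-hard, and that greedy selection attains $(1-1/e)(\mathrm{OPT}-k\varepsilon)$. Their analysis uses continuity of the kernel to show that, on a fine grid, mutual information is almost monotonic. It then applies the theory of submodular functions. The result allows a loss of about 37 percent of the optimum. It also does not cover general sets of locations, such as an existing network of which half the stations are to be kept.

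We show that the regularity of the kernel gives much more. Our algorithm solves a concave relaxation and rounds the solution by exchanging weight between nearby locations along a space-filling curve. The analysis charges the cost of these exchanges to the mutual information itself, and does not use monotonicity. Our contributions are:

- For Hölder kernels, **arbitrary locations and every $k$**, guarantees with leading factor one and an explicit additive loss (Theorem 10).
- For **every continuous kernel** on fine discretizations, the setting of Krause et al., a ratio that tends to one as OPT grows (Theorem 11).
- Polynomial-time approximation schemes with no additive error, both on fine discretizations and for arbitrary planar locations under a Lipschitz kernel with variance bounded below (Corollary 12).
- NP-hardness results that match our polynomial rates up to constant factors (Theorem 3).

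Table 1 shows some special cases.

| Kernel and dimension | Loss on fine grids | Loss on arbitrary locations |
|---|---|---|
| Gaussian, dimension at most 3 | $O(1)$ | $O(1)$ |
| Lipschitz, dimension 1 | $O(1)$ | $O(1)$ |
| Lipschitz, dimension 2 | $O(1+\mathrm{OPT}^{1/4})$ | $O(1+\mathrm{OPT}^{1/4})$ |
| Lipschitz, dimension 3 | $O(1+\mathrm{OPT}^{5/9})$ | $O(k^{1/3}+k^{4/15}\,\mathrm{OPT}^{1/5})$ |

Table 1: Bounds on $\mathrm{OPT}-\mathrm{MI}(\mathcal A)$. The rates in the last two rows are optimal unless P = NP.

The constants in our guarantees depend on the regularity of the kernel, although the algorithm does not. We do not claim a better ratio for arbitrary covariance matrices.

Section 2 describes the model. Section 3 states the problem and the hardness results, and Section 4 presents the algorithm and its guarantees. Section 5 discusses related work. All proofs are in Appendix A.

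## 2. Gaussian Processes

### 2.1 The Observation Model

Let $F$ be a centered GP with continuous kernel $\mathcal K$ on a compact subset of $[0,1]^m$. Let $M\ge1$ be an upper bound on $\mathcal K(p,p)$. A sensor at $p$ reports $\mathcal X_p$, the sum of $F(p)$ and independent Gaussian noise. We choose units so that the noise variance is one. Distances between locations are measured in the maximum norm, and logarithms are natural.

We are given $n$ distinct locations $\mathcal V=\mathcal S\cup\mathcal U$. Sensors may be placed in $\mathcal S$ but not in the disjoint set $\mathcal U$, which may be empty. The input consists of the coordinates, the kernel matrix $\mathcal K_{\mathcal V\mathcal V}$, and an integer $1\le k\le|\mathcal S|$. All input numbers are rational.

### 2.2 Smoothness

We do not assume stationarity. Our quantitative results use the Hölder condition

$$\operatorname{Var}(F(p)-F(q))\le L\|p-q\|^\alpha,\qquad 0<\alpha\le2,\quad L\ge1. \tag{H}$$

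Every Lipschitz kernel satisfies (H) with $\alpha=1$, and the Gaussian kernel satisfies it with $\alpha=2$. The rates are expressed through

$$d=\frac m\alpha,\qquad \beta=1-\frac{d+1}{d^2},\qquad d_*=\frac{1+\sqrt5}2 .$$

Note that $\beta>0$ exactly when $d>d_*$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $m,\alpha,L$ and $M$.

### 2.3 Fine Discretizations

We measure how well $\mathcal U$ resolves the process by

$$\zeta=\max_{y\in\mathcal S}\operatorname{Var}(F(y)\mid\mathcal X_{\mathcal U}).$$

A set is *$\rho$-dense* if every point of $[0,1]^m$ lies within distance $\rho$ of it.

**Lemma 1** *Let $\mathcal K$ be continuous on $[0,1]^m$ and let $\mathcal U$ be $\rho$-dense. Then $\zeta\to0$ as $\rho\to0$, uniformly in $\mathcal S$ and $\mathcal U$. Under (H), $k\zeta=O(1)$ whenever $\rho=O(k^{-1/\alpha-1/m})$.*

## 3. Optimizing Sensor Placements

### 3.1 The Mutual Information Criterion

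Write $\mathrm{MI}(\mathcal A)=I(\mathcal X_{\mathcal A};\mathcal X_{\mathcal V\setminus\mathcal A})$, and let OPT be its maximum over $\mathcal A\subseteq\mathcal S$ with $|\mathcal A|=k$. The result we improve is the following.

**Theorem 2 (Krause et al., 2008, Lemma 5, Corollary 6 and Theorem 7)** *For a continuous nonnegative kernel, every $k$ and every $\varepsilon>0$, there is a discretization on which the greedy algorithm achieves $\mathrm{MI}(\mathcal A)\ge(1-1/e)(\mathrm{OPT}-k\varepsilon)$. For a Lipschitz kernel and small $\varepsilon$, one can take $\mathcal S$ and $\mathcal U$ to be interleaved grids with mesh width of order $\varepsilon/k^3$.*

By Lemma 1, these grids satisfy $k\zeta=O(1)$. The much coarser mesh width $k^{-1-1/m}$ already gives this property.

### 3.2 Limits of Efficient Placement

We first state how much loss is unavoidable. Part (a) applies to the same interleaved grids as Theorem 2.

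**Theorem 3** *Fix $m$ and a rational $\alpha\in(0,2]$. In each case below there is a constant $c>0$ for which no polynomial-time algorithm has the stated guarantee, unless P = NP.*

*(a) Let $d>d_*$ and fix $\gamma\ge1/\alpha+1/m$. On interleaved grids of mesh width at most $k^{-\gamma}$,*
$$\mathrm{MI}(\mathcal A)\ge\mathrm{OPT}-c\,(1+\mathrm{OPT})^\beta .$$

*(b) Let $d>2$, put $W=k^{1-2/d}$, and fix a rational $\gamma\in(1-\frac2d,\frac d{d+1}]$. On instances with $\mathcal U=\emptyset$ and $\mathrm{OPT}=O(k^\gamma)$,*
$$\mathrm{MI}(\mathcal A)\ge\mathrm{OPT}-c\,W\,(k^\gamma/W)^{1/(d+2)} .$$

*(c) Let $d>2$. On instances with $\mathcal U=\emptyset$, $\;\mathrm{MI}(\mathcal A)\ge(1-c)\,\mathrm{OPT}$.*

*This holds for nonnegative kernels on $[0,1]^m$ that satisfy (H) with $L=96$ and have $1\le\mathcal K(p,p)\le3$. If $\alpha=1$, they are also $8$-Lipschitz in each argument.*

## 4. Approximation Algorithm

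### 4.1 The Algorithm

Choose vectors $\phi_i\in\mathbb R^n$ with Gram matrix $\mathcal K_{\mathcal V\mathcal V}$, and put $\delta_{ij}=\|\phi_i-\phi_j\|^2\le4M$. For $x\in[0,1]^{\mathcal V}$ define

$$h(x)=\log\det\Big(I+\sum_i x_i\phi_i\phi_i^T\Big),\qquad R(x)=h(x)+h(\mathbf 1-x)-h(\mathbf 1).$$

We write $h(\mathcal A)=h(\mathbf 1_{\mathcal A})=\log\det(I+\mathcal K_{\mathcal A\mathcal A})$. The function $R$ is concave, and $R(\mathbf 1_{\mathcal A})=2\,\mathrm{MI}(\mathcal A)$. In particular $R\ge0$ on the cube. We maximize $R$ over

$$\mathcal P=\Big\{x\in[0,1]^{\mathcal V}:\ \sum_i x_i=k,\ \ x_i=0\text{ for }i\in\mathcal U\Big\}.$$

To round the solution, we order the locations along the Hilbert curve.

**Lemma 4** *In polynomial time one can number the locations $p_1,\dots,p_n$ and find $0\le t_1<\dots<t_n<1$ with $\|p_i-p_j\|\le4|t_i-t_j|^{1/m}$. Under (H), $\delta_{ij}\le\Lambda|t_i-t_j|^{1/d}$, where $\Lambda=16L$.*

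We then apply *ordered pivotal sampling* (Deville and Tillé, 1998). Start with $y=x$ and visit $j=1,\dots,n$. Before step $j$, at most one coordinate $i<j$ is fractional; we call it the *carry*. If there is a carry $i$ and $y_j$ is fractional, replace $(y_i,y_j)$ by $(y_i+\xi_j,\,y_j-\xi_j)$, where

$$\xi_j\in\{\min(1-y_i,y_j),\ -\min(y_i,1-y_j)\} \tag{1}$$

is drawn with conditional mean zero. At least one of the two coordinates becomes integral. In all other cases nothing changes. The final $y$ is the indicator of a feasible placement.

Put $v_i=x_i(1-x_i)$. For $i<j$, define the mean squared exchange

$$q_{ij}=\mathbb E\big[\xi_j^2\,\mathbf 1\{\text{step }j\text{ uses carry }i\}\big]$$

and its price

$$c_{ij}=\big\|B_j^{-1/2}(\phi_i\phi_i^T-\phi_j\phi_j^T)B_j^{-1/2}\big\|_F^2,\qquad B_j=I+\sum_{l>j}v_l\phi_l\phi_l^T .$$

The total expected cost is $\mathcal L=\sum_{i<j}q_{ij}c_{ij}$. The prices depend only on $x$, which makes the procedure easy to derandomize.

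> **Input:** locations $\mathcal V=\mathcal S\cup\mathcal U$, kernel matrix, $k$
>
> 1. Find a rational $x\in\mathcal P$ with $R(x)\ge\max_{\mathcal P}R-1$.
> 2. Order the locations as in Lemma 4.
> 3. For every step and possible carry, compute the expected remaining cost $\Psi$ of pivotal sampling, where an exchange costs $\xi_j^2c_{ij}$.
> 4. Run the pivotal steps. At each exchange, choose the outcome in (1) with the larger value of $R(y)-\Psi$, evaluated to accuracy $1/(2n)$.
> 5. Return $\mathcal A=\{i:y_i=1\}$.

Algorithm 1: Maximizing mutual information by rounding along a curve.

### 4.2 The Cost of Rounding

From now on, $x$ is the point found in Line 1 and $T=1+R(x)$. The exchanges are local in the following sense.

**Lemma 5** *For every $l$,*
$$\sum_{i<l}q_{il}+\sum_{j>l}q_{lj}=v_l\qquad\text{and}\qquad\sum_{i\le l<j}q_{ij}\le\frac14 .$$
*Consequently $\sum_{i<j}q_{ij}(t_j-t_i)\le1/4$.*

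**Lemma 6** *Algorithm 1 runs in deterministic polynomial time, and $2\,\mathrm{MI}(\mathcal A)\ge R(x)-\mathcal L-1$. In particular,*
$$2(\mathrm{OPT}-\mathrm{MI}(\mathcal A))\le\mathcal L+2,\qquad T\le2\,\mathrm{OPT}+\mathcal L+2. \tag{2}$$

To bound $\mathcal L$, we group the exchanges by the distance they span. Let

$$G_\delta=\sum_{i<j:\ \delta_{ij}>\delta}q_{ij}(\phi_i\phi_i^T+\phi_j\phi_j^T),\qquad\Gamma(\delta)=\log\det(I+G_\delta).$$

**Lemma 7** $\displaystyle\mathcal L\le(2+M)\int_0^{4M}\Gamma(\delta)\,d\delta .$

By Lemma 5, each $G_\delta$ has the form required in the next lemma.

**Lemma 8** *Let $G=\sum_iw_i\phi_i\phi_i^T$ with $0\le w_i\le v_i$ and $\sum_iw_i\le N$. Then $\log\det(I+G)$ is at most*

*(i) $\min\{R(x)+k\zeta,\ MN\}$;*

*(ii) $C(LN)^{d/(d+1)}$ under (H), where $C$ depends only on $d$ and $M$;*

*(iii) $O\big(N^{d/(d+2)}\,T^{1/(d+2)}\big)$ under (H).*

Part (iii) is what removes the need for a fine grid. A fractionally selected location contributes to both $h(x)$ and $h(\mathbf 1-x)$, so large eigenvalues of $G$ force $R(x)$ to be large.

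The case $d=2$ includes Lipschitz kernels in the plane. There the integral in Lemma 7 loses a factor of $\log k$, which a separate argument avoids.

**Lemma 9** *If (H) holds with $d=2$, then $\mathcal L=O(T^{1/4})$.*

### 4.3 Approximation Bounds

These lemmas give our main result.

**Theorem 10** *Assume (H). For all $\mathcal S$, $\mathcal U$ and $k$, Algorithm 1 selects exactly $k$ sensors with*

$$\mathrm{OPT}-\mathrm{MI}(\mathcal A)=\begin{cases}O(1),&d<d_*,\\[2pt] O(\log(2+\mathrm{OPT})),&d=d_*,\\[2pt] O\big((1+\mathrm{OPT})^\beta\big),&d_*<d\le2,\\[2pt] O\big(W\,(1+\mathrm{OPT}/W)^{1/(d+2)}\big),&d>2,\end{cases}$$

*where $W=k^{1-2/d}$.*

Theorem 3(a) and (b) show that the last two bounds are optimal up to constant factors. On fine discretizations the dependence on $k$ disappears in every dimension.

**Theorem 11** *For all $\mathcal S$, $\mathcal U$ and $k$, the output of Algorithm 1 satisfies the following.*

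*(a) For every continuous kernel and every $\eta\in(0,1)$,*
$$\mathrm{MI}(\mathcal A)\ge(1-\eta)\,\mathrm{OPT}-\eta k\zeta-C_\eta,$$
*where $C_\eta$ depends only on $\eta$, $m$, $M$ and the modulus of continuity of $\mathcal K$.*

*(b) Under (H) with $d>d_*$,*
$$\mathrm{MI}(\mathcal A)\ge\mathrm{OPT}-C\,L^{1+1/d}\,(\mathrm{OPT}+k\zeta+L^d)^\beta,$$
*where $C$ depends only on $d$ and $M$.*

When $k\zeta=O(1)$, part (b) matches Theorem 3(a). The quantity $L^d$ is roughly the number of cells needed so that, within each cell, the field varies less than the noise. The relative loss is small once OPT is large compared with this number. For small OPT, one can also run the greedy algorithm and keep the better placement, which preserves Theorem 2.

### 4.4 Approximation Schemes

Exhaustive search on bounded budgets removes the additive terms.

**Corollary 12** *Fix $\eta\in(0,1)$. A placement of $k$ sensors with $\mathrm{MI}(\mathcal A)\ge(1-\eta)\,\mathrm{OPT}$ can be found in polynomial time in each of the following settings.*

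*(a) The kernel is any fixed continuous kernel on $[0,1]^m$, and $\mathcal S$ and $\mathcal U$ are $\rho$-dense, with $\rho$ sufficiently small in terms of $\mathcal K$, $\eta$ and $k$.*

*(b) The locations are arbitrary, and the kernel satisfies (H) with $d\le2$ and $\kappa\le\mathcal K(p,p)\le M$, for fixed $m,\alpha,L,M$ and $\kappa>0$.*

By Theorem 3(c), the condition $d\le2$ in part (b) cannot be relaxed unless P = NP.

### 4.5 A Note on Unequal Noise

Suppose the sensor at $p$ has noise standard deviation $1/s$ with $0<s\le1$. Multiplying its reading by $s$ does not change mutual information. This gives a model with unit noise, locations $(p,s)\in[0,1]^{m+1}$, and kernel $ss'\mathcal K(p,p')$. The new kernel is continuous, and it inherits (H) with constant $2L+2M$. Theorems 10 and 11 therefore apply with $m+1$ in place of $m$.

## 5. Related Work

### 5.1 Submodular Optimization

The closest work is Krause et al. (2008), whose guarantee rests on Nemhauser et al. (1978). Jakkala et al. (2026) accelerate the evaluation of mutual information and use the same greedy guarantee. Without monotonicity, Feldman (2017) obtains the ratio $0.432$ for symmetric submodular functions when at most $k$ elements may be chosen. Curvature gives better ratios for nearly additive objectives (Sharma et al., 2015; Sviridenko et al., 2017). Our bounds are strongest in the opposite regime, where many measurements are redundant.

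### 5.2 Continuous Relaxation

Log-determinant relaxations are standard in sensor selection (Joshi and Boyd, 2009), and $R$ is, up to a constant, a sum of two of them. Dereziński et al. (2020) round the relaxation of Bayesian experimental design with a relative loss that vanishes when $k$ is large compared with an effective dimension. The principle that redundancy makes rounding cheap belongs to this line of work. Chen et al. (2026) bound the quality of GP placements through column subset selection.

These papers treat monotonic criteria such as the information gain $h(\mathcal A)/2$, which can be much larger than $\mathrm{MI}(\mathcal A)$. For general matrices, Ohsaka (2022) rules out an approximation scheme for monotonic log-determinant maximization. We are not aware of earlier bounds of the form in Theorem 10, or of matching hardness results under a smoothness assumption.

### 5.3 Spatial Sampling and Other Tools

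Pivotal sampling is due to Deville and Tillé (1998), and Chauvet (2012) studies its ordered form. It is closely related to the rounding methods of Srinivasan (2001) and Ageev and Sviridenko (2004). Sampling along a space-filling order appears in Stevens and Olsen (2004) and He and Owen (2016). Shimizu et al. (2024) use spatial pivotal sampling for active regression.

The telescoping step in Lemma 7 is the log-determinant potential argument of online learning (Hazan et al., 2007). Lemma 8(ii) is an information gain bound of a familiar type (Srinivas et al., 2010; Vakili et al., 2021). Our contribution is the analysis of the rounding loss for mutual information, together with the matching reductions.

## 6. Future Work

We do not know whether the logarithm at $d=d_*$ is necessary. The exhaustive search in Corollary 12 gives polynomials of very high degree, and the best dependence on $\eta$ remains open. We have not evaluated Algorithm 1 empirically. Its relaxation supplies the computable bound $\mathrm{OPT}\le(R(x)+1)/2$, which could be used in such a study.

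## 7. Conclusions

For a continuous kernel on a fine discretization, the factor $1-1/e$ can be replaced by a factor arbitrarily close to one. For Lipschitz kernels in the plane, and Gaussian kernels in up to four dimensions, the loss is of lower order than OPT without any condition on the locations. Whenever the loss of our algorithm grows polynomially, its worst-case rate is the best possible unless P = NP.

## Appendix A. Proofs

We repeatedly use the tangent inequality $\log\det B'\le\log\det B+\operatorname{tr}(B^{-1}(B'-B))$ for positive definite matrices. For $y\in\mathcal P$ it gives

$$0\le h(\mathbf 1)-h(\mathbf 1-y)\le\sum_iy_i\,\phi_i^T\Big(I+\sum_{l\in\mathcal U}\phi_l\phi_l^T\Big)^{-1}\phi_i\le k\zeta,$$

because each quadratic form is a posterior variance given $\mathcal X_{\mathcal U}$. Hence

$$R(y)\le h(y)\le R(y)+k\zeta. \tag{3}$$

Let $\omega(u)=\sup_{\|p-q\|\le u}\operatorname{Var}(F(p)-F(q))$, which tends to zero with $u$. If $Y$ is the average of $t$ readings at distinct locations within distance $u$ of $p$, then

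$$\operatorname{Var}(Y-F(p))\le\omega(u)+1/t. \tag{4}$$

**Proof [Lemma 1]** Let $3\rho\le u\le1$. Every location lies in a cube of side $u$ inside $[0,1]^m$. Divide this cube into $\lfloor u/(3\rho)\rfloor^m$ equal subcubes. Each has a point of $\mathcal U$ in its interior, so (4) gives
$$\zeta\le\omega(u)+\lfloor u/(3\rho)\rfloor^{-m}.$$
For small $\rho$, the choice $u=\sqrt\rho$ proves the first claim. Under (H), the choice $u=\rho^{m/(m+\alpha)}$ gives $\zeta=O(\rho^{\alpha m/(m+\alpha)})$. Since $\zeta\le M$, this bound holds for all $\rho$, and the second claim follows. ■

**Proof [Theorem 3]** Maximum cut is APX-complete on cubic graphs (Alimonti and Kann, 2000). Given a cubic graph, let $H$ consist of two disjoint copies of it. Let $\nu$ be the number of vertices of $H$, and let $c^*\le3\nu/2$ be its maximum cut. Choosing opposite sides in the two copies shows that $c^*$ is attained by a set $Y^*$ of size $\nu/2$. A maximum cut contains at least half the edges. So there is $\varepsilon_0>0$ such that, unless P = NP, no polynomial-time algorithm always finds a cut of $H$ of value at least $c^*-\varepsilon_0\nu$. Call such a cut *good*. We may assume that $\nu$ is large.

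*The kernel.* Let $s$ be a positive integer, and put $r=s^m$ and $t=\lceil\nu^{1/m}\rceil$. Let $\tau$ and $\theta$ be the largest integer powers of two not exceeding $s^{-\alpha}$ and $(st)^{-\alpha}$, respectively. Put $E=\theta(I+\mathrm{Adj}(H)/3)$. Then $0\preceq E\preceq2\theta I$, and

$$\mathbf 1_Y^TE\,\mathbf 1_Y=\theta\big(2|Y|-\operatorname{cut}(Y)/3\big). \tag{5}$$

Divide $[0,1]^m$ into $r$ cubical cells $Q_a$ of side $1/s$, and set
$$b_a(p)=\min\{1,\ 4s\operatorname{dist}(p,\mathbb R^m\setminus Q_a)\}.$$
This function equals one on the central cube of $Q_a$ of side $1/(2s)$. Divide that cube into $t^m$ equal subcubes. Choose $\nu$ of their centers $p_{ai}$, one for each vertex $i$ of $H$, and call them *peaks*. Set $g_{ai}(p)=\max\{0,\,1-4st\|p-p_{ai}\|\}$ and

$$\mathcal K(p,q)=1+\tau\sum_ab_a(p)b_a(q)+\sum_a\sum_{i,j}E_{ij}\,g_{ai}(p)g_{aj}(q).$$

This kernel is nonnegative and positive semidefinite. At any point at most one $b_a$ and at most one $g_{ai}$ are nonzero, so $1\le\mathcal K(p,p)\le3$. For $z=\|p-q\|$,

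$$\operatorname{Var}(F(p)-F(q))\le2\tau\min(1,4sz)^2+4\theta\min(1,4stz)^2\le6\cdot4^\alpha z^\alpha\le96z^\alpha.$$

If $\alpha=1$, the Lipschitz constant in each argument is at most $4s\tau+4st\theta\le8$. By the determinant lemma, the constant term of $\mathcal K$ increases $h(\mathcal A)$ by an amount in $[0,\log(1+|\mathcal A|)]$.

*The value of a placement.* Put $k=r\nu/2$, assume $s^\alpha\ge\nu$, and define

$$\Phi(y)=\theta k+r\log\big(1+\tau(1-2\theta)\nu/2+\tau\theta y/3\big).$$

Let $\mathcal A^*$ consist of the peaks of $Y^*$ in every cell. For $X\succeq0$ we have $\log\det(I+X)\ge\operatorname{tr}X-\frac12\operatorname{tr}X^2$ and $(I+X)^{-1}\succeq I-X$. Apply these to $X=E_{Y^*Y^*}$. The determinant lemma and (5) give

$$h(\mathcal A^*)\ge\Phi(c^*)-2k\theta^2. \tag{6}$$

Now let $\mathcal A$ be *any* set of $k$ points in $[0,1]^m$. Partition it into sets $\mathcal A_a\subseteq Q_a$. Let $Y_a$ be the set of vertices $i$ for which $g_{ai}$ is nonzero somewhere on $\mathcal A_a$, and let $\bar y$ be the average of $\operatorname{cut}(Y_a)$ over the cells. We claim that

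$$h(\mathcal A)\le\Phi(\bar y)+k\theta^2+\log(1+k). \tag{7}$$

Remove the constant term of the kernel, so that the cells become independent, and fix a cell $a$. Write $E$ as the Gram matrix of vectors $e_i$. For $p\in\mathcal A_a$, let $g_p=\max_ig_{ai}(p)$, attained at $i(p)$. Let $Z$ have columns $g_pe_{i(p)}$, let $b=(b_a(p))_{p\in\mathcal A_a}$, and put $D=\sum_{p\in\mathcal A_a}(1-g_p)$. Since $\operatorname{tr}Z^TZ\le\theta(|\mathcal A_a|-D)$, the cell contributes

$$\log\det(I+Z^TZ+\tau bb^T)\le\theta(|\mathcal A_a|-D)+\log(1+\tau\chi),$$

where
$$\chi=b^T(I+Z^TZ)^{-1}b=\min_w\big(\|b-Z^Tw\|^2+\|w\|^2\big).$$

Take $w=\sum_{i\in Y_a}e_i$. For $i\in Y_a$, the numbers $\langle e_i,w\rangle$ lie in $[\theta,2\theta]$ and sum to $\|w\|^2$. Every $i\in Y_a$ equals $i(p)$ for some $p$ with $g_p>0$, and $b_a(p)=1$ whenever $g_p>0$. Therefore

$$b^TZ^Tw\ge\|w\|^2+\theta(|\mathcal A_a|-|Y_a|)-2\theta D,\qquad\|Z^Tw\|^2\le4\theta^2|\mathcal A_a|.$$

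Using (5) for $\|w\|^2$, we obtain

$$\chi\le(1-2\theta)|\mathcal A_a|+\theta\operatorname{cut}(Y_a)/3+4\theta D+4\theta^2|\mathcal A_a|.$$

Now $4\tau\le1$, and $\log(1+\cdot)$ is $1$-Lipschitz on $[0,\infty)$. So the cell contributes at most

$$(\theta+\theta^2)|\mathcal A_a|+\log\big(1+\tau(1-2\theta)|\mathcal A_a|+\tau\theta\operatorname{cut}(Y_a)/3\big).$$

Summing over the cells and applying Jensen's inequality proves (7).

*The gap.* Take $s=\lceil\nu^{u/\alpha}\rceil$ for a fixed rational $u\ge1$. Up to constant factors,

$$r\asymp\nu^{ud},\quad k\asymp\nu^{ud+1},\quad\tau\asymp\nu^{-u},\quad\theta\asymp\nu^{-u-1/d},\quad k\tau\theta\asymp\nu^{u(d-2)+1-1/d}.$$

The last exponent is positive if $u=1$ and $d>d_*$, or if $d>2$. In these cases $k\theta^2+\log(1+k)=o(k\tau\theta)$. Since $\tau\nu\le1$, we have $\Phi'\ge r\tau\theta/6$ on $[0,3\nu/2]$. So if no $Y_a$ is a good cut, (6) and (7) give

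$$h(\mathcal A^*)-h(\mathcal A)\ge\varepsilon_0k\tau\theta/4. \tag{8}$$

*Part (a).* Take $u=1$. Let $\mathcal S$ be the grid of spacing $1/(4st\,k^{\lceil\gamma\rceil})$, which contains all peaks. Let $\mathcal U$ be its translate by half a spacing in each coordinate, restricted to the unit cube. The instance has polynomial size, and $k\zeta=O(1)$ by Lemma 1. By (3) and (7), $\mathrm{OPT}=O(\theta k+r+\log k)=O(\nu^d)$. By (3) and (8), a placement that yields no good cut has loss $\Omega(\nu^{d-1-1/d})=\Omega(\nu^{d\beta})$. For small $c$, the guarantee in (a) therefore produces a good cut.

*Part (b).* Let $\mathcal S$ be the set of $2k$ peaks and $\mathcal U=\emptyset$. Choose the rational $u\ge1$ for which $\gamma=(u(d-2)+2)/(ud+1)$. We have $2\,\mathrm{MI}(\mathcal A)=h(\mathcal A)+h(\mathcal S\setminus\mathcal A)-h(\mathcal S)$.

After removing the constant term of the kernel, bound the first two terms above by traces and the last below by $\operatorname{tr}X-\frac12\operatorname{tr}X^2$. The traces cancel, which leaves

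$$\mathrm{OPT}=O(r\tau^2\nu^2+k\theta^2+\log k)=O(\nu^{u(d-2)+2})=O(k^\gamma).$$

Complementary placements have the same size and define the same cuts, so (8) also applies to $\mathcal S\setminus\mathcal A^*$ and $\mathcal S\setminus\mathcal A$. A placement that yields no good cut thus has loss $\Omega(k\tau\theta)$. Finally, $W\asymp\nu^{u(d-2)+1-2/d}$ and $k^\gamma/W\asymp\nu^{(d+2)/d}$. Hence $k\tau\theta\asymp W(k^\gamma/W)^{1/(d+2)}$, which proves (b).

*Part (c).* Take $s=1$ and omit the term with $\tau$ from the kernel. Let $\mathcal S$ be the $\nu$ peaks, $\mathcal U=\emptyset$ and $k=\nu/2$. Then $\theta\asymp\nu^{-1/d}$. If $e(\mathcal A)$ counts the edges inside $\mathcal A$, expanding the logarithm gives

$$h(\mathcal A)=(\theta-\theta^2/2)|\mathcal A|-\theta^2e(\mathcal A)/9+O(\nu\theta^3+\log\nu).$$

For $d>2$ the error is $o(\nu\theta^2)$. Hence $2\,\mathrm{MI}(\mathcal A)=\frac{\theta^2}9(\operatorname{cut}(\mathcal A)+o(\nu))$, uniformly in $\mathcal A$. A ratio of $1-\varepsilon_0/2$ would produce a good cut. ■

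**Proof [Lemma 4]** The Hilbert order numbers the dyadic cubes of side $2^{-l}$ by $0,\dots,2^{ml}-1$. Consecutive cubes share a face, and the children of cube $a$ receive the numbers $2^ma,\dots,2^m(a+1)-1$. The numbering is computable in time polynomial in $m$ and $l$ (Butz, 1971).

Choose $b\ge0$ so that $2^{-b}$ is smaller than the minimum distance between locations. Assign each location to a cube of level $b$ that contains it, and let $t_i$ be $2^{-mb}$ times the number of that cube. These values are distinct. Given $i\ne j$, let $l\le b$ be the largest integer with $|t_i-t_j|\le2^{-ml}$. The two ancestors at level $l$ are equal or consecutive, so
$$\|p_i-p_j\|\le2\cdot2^{-l}\le4|t_i-t_j|^{1/m}.$$
The second claim follows from (H) and $4^\alpha\le16$. ■

**Proof [Lemma 5]** The coordinate $y_l$ is a martingale that starts at $x_l$ and ends in $\{0,1\}$. Its final variance $v_l$ is the sum of its expected squared increments. This is the first identity.

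The prefix sum $\sum_{i\le l}y_i$ is also a martingale. It changes only in exchanges with $i\le l<j$, so its final variance is $\sum_{i\le l<j}q_{ij}$. After step $l$ it still equals $\sum_{i\le l}x_i$, and at most one of its terms is fractional. Integral coordinates never change. Its final value is therefore one of two fixed consecutive integers, and its variance is at most $1/4$.

Multiplying this bound by $t_{l+1}-t_l$ and summing over $l$ gives the last claim. ■

**Proof [Lemma 6]** Consider an exchange between $i$ and $j$, and put $D=\phi_i\phi_i^T-\phi_j\phi_j^T$. Along the segment between the two outcomes, the second derivative of $h(y)$ is $-\operatorname{tr}(B^{-1}DB^{-1}D)$, where $B=I+\sum_ly_l\phi_l\phi_l^T$. Coordinates $l>j$ still equal $x_l\ge v_l$, so $B\succeq B_j$. Hence

$$\operatorname{tr}(B^{-1}DB^{-1}D)\le\operatorname{tr}(B_j^{-1}DB^{-1}D)\le\operatorname{tr}(B_j^{-1}DB_j^{-1}D)=c_{ij}.$$

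The same holds for $h(\mathbf 1-y)$, because $1-x_l\ge v_l$. Since $\xi_j$ has conditional mean zero, Taylor's theorem bounds the conditional expected decrease of $R$ by $c_{ij}\,\mathbb E[\xi_j^2\mid\text{past}]$.

Before step $j$, the value of the carry is the fractional part of $\sum_{l<j}x_l$. The pair (step, carry index) therefore forms a Markov chain with $O(n^2)$ states and rational transition probabilities. The prices are rational functions of $x$ and the kernel matrix, computable by matrix inversion. So $\Psi$ can be computed in polynomial time by backward recursion. Initially $\Psi=\mathcal L$, and finally $\Psi=0$.

By the first paragraph, $R(y)-\Psi$ does not decrease in conditional expectation. Each choice in Line 4 therefore lowers it by at most $1/n$. This gives $R(\mathbf 1_{\mathcal A})\ge R(x)-\mathcal L-1$. Combining this with $R(x)\ge2\,\mathrm{OPT}-1$ and $\mathrm{MI}(\mathcal A)\le\mathrm{OPT}$ proves (2).

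Finally, $h(y)=\log\det(I+\operatorname{Diag}(y)\mathcal K_{\mathcal V\mathcal V})$ can be evaluated efficiently to any accuracy, and the partial derivatives of $R$ are bounded in absolute value by $\max_i\|\phi_i\|^2$. Line 1 is thus a concave maximization over a rational polytope, which the ellipsoid method solves to the required accuracy in polynomial time (Grötschel et al., 1988). ■

**Proof [Lemma 7]** For vectors $z,z'$, the matrix $zz^T-z'z'^T$ is the symmetric part of $(z+z')(z-z')^T$. Apply this to $B_j^{-1/2}\phi_i$ and $B_j^{-1/2}\phi_j$. Since $B_j\succeq I$,

$$c_{ij}\le2\delta_{ij}\big(\phi_i^TB_j^{-1}\phi_i+\phi_j^TB_j^{-1}\phi_j\big). \tag{9}$$

Fix $\delta$ and define

$$Z_j=\sum_{i<j:\ \delta_{ij}>\delta}q_{ij}(\phi_i\phi_i^T+\phi_j\phi_j^T),\qquad C_j=I+\sum_{l\ge j}Z_l .$$

We compare $C_j$ with $B_j$ using Lemma 5. For $l>j$, the coefficient of $\phi_l\phi_l^T$ in $C_j$ is at most $v_l$. For $l=j$ it is at most $v_j\le1/4$. The coefficients with $l<j$ come from exchanges that cross from $\{1,\dots,j-1\}$ to its complement, so they sum to at most $1/4$. Thus

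$$C_j\preceq B_j+\tfrac M2I\preceq(1+\tfrac M2)B_j .$$

The tangent inequality gives $\operatorname{tr}(C_j^{-1}Z_j)\le\log\det C_j-\log\det C_{j+1}$. Summing over $j$, we obtain
$$\sum_j\operatorname{tr}(B_j^{-1}Z_j)\le(1+\tfrac M2)\,\Gamma(\delta).$$
Now write $\delta_{ij}=\int_0^{4M}\mathbf 1\{\delta_{ij}>\delta\}\,d\delta$ in (9), multiply by $q_{ij}$, and sum. ■

**Proof [Lemma 8]** Put $P=\sum_ix_i\phi_i\phi_i^T$ and $Q=\sum_i(1-x_i)\phi_i\phi_i^T$. Then $G\preceq P$ and $G\preceq Q$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G$, extended by zeros.

(i) We have $\log\det(I+G)\le h(x)\le R(x)+k\zeta$ by (3). Also $\log\det(I+G)\le\operatorname{tr}G\le MN$.

(ii) Divide $[0,1)$ into $r$ equal intervals. From each interval that contains some $t_i$, choose one of the corresponding vectors $\phi_i$. Let $\Pi$ be the orthogonal projection onto their span. It has rank at most $r$, and $\|(I-\Pi)\phi_i\|^2\le\Lambda r^{-1/d}$ for every $i$ by Lemma 4. Hence

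$$\sum_{j>r}\lambda_j\le\operatorname{tr}((I-\Pi)G)\le\Lambda Nr^{-1/d}. \tag{10}$$

Taking $r=\lfloor j/2\rfloor$ for $j\ge2$, and using $\lambda_1\le MN$, gives $\lambda_j\le C_0LNj^{-1-1/d}$ with $C_0=C_0(d,M)$. Therefore

$$\log\det(I+G)\le\int_0^\infty\log(1+C_0LNu^{-1-1/d})\,du=C(LN)^{d/(d+1)} .$$

(iii) The expression $\log\det(I+P)+\log\det(I+Q)-\log\det(I+P+Q)$ equals $R(x)$. Its gradient in $P$ is $(I+P)^{-1}-(I+P+Q)^{-1}\succeq0$, and likewise in $Q$. So every $G'\succeq0$ with $G'\preceq P$ and $G'\preceq Q$ satisfies

$$2\log\det(I+G')-\log\det(I+2G')\le R(x). \tag{11}$$

Define

$$g(\lambda)=2\log(1+\lambda)-\log(1+2\lambda)=-\log\Big(1-\frac{\lambda^2}{(1+\lambda)^2}\Big)\ge\frac{\lambda^2}{(1+\lambda)^2}. \tag{12}$$

By (11), $\sum_jg(\lambda_j)\le T$. Moreover,
$$\log(1+\lambda)=g(\lambda)+\log\Big(1+\frac\lambda{1+\lambda}\Big)\le g(\lambda)+\sqrt{g(\lambda)} .$$
Use this bound and Cauchy–Schwarz for $j\le r$, and (10) for $j>r$. This gives

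$$\log\det(I+G)\le T+\sqrt{rT}+\Lambda Nr^{-1/d}.$$

If $T\ge N^{d/(d+1)}$, then (iii) already follows from (ii). Otherwise $N>\sqrt T$, and we take $r=\lceil(N/\sqrt T)^{2d/(d+2)}\rceil$. Each of the three terms is then $O(N^{d/(d+2)}T^{1/(d+2)})$. ■

**Proof [Lemma 9]** Put $\ell_j=\phi_j^TB_j^{-1}\phi_j\le M$. Since $\phi_i^TB_j^{-1}\phi_i\le2\ell_j+2\delta_{ij}$, inequality (9) gives $c_{ij}\le6\delta_{ij}\ell_j+4\delta_{ij}^2$. For $d=2$, Lemmas 4 and 5 give $\sum q_{ij}\delta_{ij}^2\le\Lambda^2/4$ and $\sum_iq_{ij}\le v_j$. By Cauchy–Schwarz,

$$\mathcal L\le\Lambda^2+3\Lambda\Big(\sum_jv_j\ell_j^2\Big)^{1/2}.$$

It remains to show that $\sum_jv_j\ell_j^2=O(\sqrt T)$.

Put $w=\sqrt T\ge1$. Scan the indices from $n$ down to $1$, and close a block whenever its total $v$-weight reaches $w$. This produces blocks $I_1,I_2,\dots$, each of weight at most $2w$. All but possibly the last are *complete*, meaning that their weight $w_b$ is at least $w$. For complete blocks define

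$$\psi_b=\frac1{w_b}\sum_{i\in I_b}v_i\phi_i,\qquad H_b=I+\sum_{a\le b}w_a\psi_a\psi_a^T,\qquad\mu_b=w_b\,\psi_b^TH_b^{-1}\psi_b ,$$

with $H_0=I$. By convexity, $w_b\psi_b\psi_b^T\preceq\sum_{i\in I_b}v_i\phi_i\phi_i^T$.

We first show that $\sum_b\mu_b^2\le T$. Let $s_b=w_b\psi_b^TH_{b-1}^{-1}\psi_b$, so that $\mu_b=s_b/(1+s_b)$. Adding block $b$ increases $2\log\det H-\log\det(2H-I)$ by

$$2\log(1+s_b)-\log\big(1+2w_b\psi_b^T(2H_{b-1}-I)^{-1}\psi_b\big)\ge g(s_b)\ge\mu_b^2 .$$

Here we used $2H_{b-1}-I\succeq H_{b-1}$ and (12). By (11), these increases sum to at most $R(x)$.

Now let $j\in I_{b+1}$, so that $B_j\succeq H_b$. Let $z_b$ be the length of the interval spanned by the $t_i$ with $i\in I_b\cup I_{b+1}$. Then $\sum_bz_b\le2$ and $\|\phi_j-\psi_b\|^2\le\Lambda\sqrt{z_b}$. Hence $\ell_j\le2\mu_b/w+2\Lambda\sqrt{z_b}$, and

$$\sum_{j\notin I_1}v_j\ell_j^2\le2w\sum_b\big(8\mu_b^2/w^2+8\Lambda^2z_b\big)\le16T/w+32\Lambda^2w=O(\sqrt T).$$

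For $j\in I_1$, put $u_j=\sum_{l>j}v_l$. The indices with $u_j<1$ have total weight at most $5/4$, so they contribute at most $5M^2/4$. If $u_j\ge1$, let $\psi=u_j^{-1}\sum_{l>j}v_l\phi_l$. Then $B_j\succeq I+u_j\psi\psi^T$ and $\|\phi_j-\psi\|^2\le\Lambda$, so $\ell_j\le2/u_j+2\Lambda$. The intervals $[u_j,u_j+v_j)$ are disjoint and $v_j\le1/4$, so

$$\sum_{j:\,u_j\ge1}\frac{v_j}{u_j^2}\le\frac{25}{16}\int_1^\infty\frac{du}{u^2}.$$

Thus $I_1$ contributes $O(1+w)=O(\sqrt T)$ as well. ■

**Proof [Theorem 10]** The total weight in $G_\delta$ is $N(\delta)=2\sum_{\delta_{ij}>\delta}q_{ij}$. Lemma 5 gives $N(\delta)\le\sum_iv_i\le k$. Lemmas 4 and 5 give $\sum q_{ij}\delta_{ij}^d\le\Lambda^d/4$, so $N(\delta)\le(\Lambda/\delta)^d$. Put $a=d^2/(d+1)$ and $b=d^2/(d+2)$. Lemma 8 yields

$$\Gamma(\delta)\le C(d,M)\,L^d\delta^{-a},\qquad\Gamma(\delta)=O\big(T^{1/(d+2)}\min\{\delta^{-b},\,k^{d/(d+2)}\}\big). \tag{13}$$

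Note that $a<1$ exactly when $d<d_*$, that $b<1$ exactly when $d<2$, and that $\beta=1-1/a$. We insert (13) into Lemma 7.

*Case $d<d_*$.* The first bound is integrable on $(0,4M]$, so $\mathcal L=O(1)$.

*Case $d_*\le d<2$.* Split the integral at $\delta_0=T^{-1/a}$. Below $\delta_0$, the second bound contributes $O(T^{1/(d+2)}\delta_0^{1-b})=O(T^\beta)$. Above $\delta_0$, the first bound contributes $O(T^\beta)$ if $a>1$, and $O(1+\log T)$ if $a=1$.

*Case $d=2$.* Lemma 9 gives $\mathcal L=O(T^\beta)$, since $\beta=1/4$.

In these three cases $\mathcal L\le T/2+O(1)$. The second inequality in (2) then gives $T=O(1+\mathrm{OPT})$, and the first gives the claim.

*Case $d>2$.* Use the second bound in (13) and split the integral at $k^{-1/d}$. Since $b>1$,

$$\mathcal L=O\big(T^{1/(d+2)}k^{d/(d+2)-1/d}\big)=O\big(T^{1/(d+2)}W^{(d+1)/(d+2)}\big).$$

By Young's inequality, $\mathcal L\le T/2+O(W)$. Now (2) gives $T=O(\mathrm{OPT}+W)$, and then the claim. ■

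**Proof [Theorem 11]** (a) Put $\eta'=\eta/(2+M)$, and choose $u>0$ with $\omega(u)\le\eta'$. If $\delta_{ij}>\eta'$, then $\|p_i-p_j\|>u$, so $t_j-t_i>(u/4)^m$. Lemma 5 gives $N(\delta)\le(4/u)^m$ for $\delta\ge\eta'$. Use the first bound of Lemma 8(i) below $\eta'$ and the second above it. Lemma 7 then gives

$$\mathcal L\le\eta\,(R(x)+k\zeta)+4M^2(2+M)(4/u)^m .$$

The claim follows from Lemma 6 and $R(x)\ge2\,\mathrm{OPT}-1$.

(b) In this part, constants depend only on $d$ and $M$. Put $T'=T+k\zeta$. Since $a>1$, Lemma 7, Lemma 8(i) and (13) give

$$\mathcal L\le C\int_0^\infty\min\{T',\,L^d\delta^{-a}\}\,d\delta=C'(L^d)^{1-\beta}(T')^\beta .$$

Young's inequality gives $\mathcal L\le T'/2+C''L^d$. By (2), $T'$ is therefore at most a constant times $\mathrm{OPT}+k\zeta+L^d$. Since $d(1-\beta)=1+1/d$, the claim follows from (2). ■

**Proof [Corollary 12]** In setting (a), choose $\rho$ small enough that $k\zeta\le1$. In both settings, Theorem 11(a) or Theorem 10 then gives a constant $Z$, independent of $k$ and $\mathcal V$, such that Algorithm 1 has ratio at least $1-\eta$ whenever $\mathrm{OPT}\ge Z$.

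Suppose that $\mathcal K(p,p)\ge\kappa>0$, and that $\mathcal A$ and $\mathcal V\setminus\mathcal A$ each contain $t$ locations within distance $u$ of $p$. Let $Y$ and $Y'$ be the two averages of the corresponding readings. By (4), their correlation tends to one as $u\to0$ and $t\to\infty$. Since $\mathrm{MI}(\mathcal A)\ge I(Y;Y')$, we can fix constants $u$ and $t$ for which this configuration implies $\mathrm{MI}(\mathcal A)\ge Z$.

(a) If $\mathcal K$ vanishes identically, every placement is optimal. Otherwise fix $p$ with $\kappa=\mathcal K(p,p)>0$. For small $\rho$, both $\mathcal S$ and $\mathcal U$ contain $t$ locations within distance $u$ of $p$. If $k\ge t$, then $\mathrm{OPT}\ge Z$, and we run Algorithm 1. If $k<t$, we enumerate all placements.

(b) Divide the unit cube into $J=\lceil1/u\rceil^m$ equal cubes. If $\min(k,|\mathcal S|-k)<Jt$, we enumerate all placements. Otherwise one of the cubes contains $2t$ points of $\mathcal S$, and some feasible placement includes $t$ of them and omits another $t$. Then $\mathrm{OPT}\ge Z$, and we run Algorithm 1. ■
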